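# On the Exact Complexity of Learning Wave Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Vempala, Wilmes and Xie showed that statistical query algorithms cannot efficiently learn *waves*: one-hidden-layer sigmoid networks of sharpness $s$ that depend on a hidden subset of $n$ inputs. In their experiments, training failed at about the same value of $s\sqrt n$ for each input distribution tried. We ask where exactly the statistical query transition lies, and whether it is the same for all logconcave inputs. We determine the whole tradeoff between batch size and number of queries. With batch size $t=\exp(\beta\pi^2s^2n/16)=e^{o(n)}$, learning a random wave takes $\exp((\mathcal R(\beta)+o(1))n)$ Lipschitz queries, where $\mathcal R$ is the rate–distortion function of a fair $\pm1$ coin under squared error. This holds for every isotropic logconcave distribution, with no independence or symmetry. The transition is therefore universal, and lies at $s\sqrt n=(4/\pi)\sqrt{\ln t}$. The main tool is a theorem on the large Fourier spectrum of functions under a logconcave distribution, with the sharp Gaussian constant.

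## 1 Introduction

A neural network is usually trained by averaging some function of the data over a batch, updating the weights, and repeating. Such an algorithm has two resources: the number of averages it computes, and the size of the batch behind each one.

Song, Vempala, Wilmes and Xie [24] gave a simple family of networks for which one of these resources must be large. Let $\sigma_s(x)=1/(1+e^{-sx})$. For $S\subseteq\{1,\dots,n\}$, their *wave function* is $f_S(x)=\phi_m(\sum_{i\in S}x_i)$, where
$$\phi_m(x)=-(2m+1)+\sum_{k=-m}^{m}\left[\sigma_s\Big(x-\frac{4k-1}{s}\Big)+\sigma_s\Big(\frac{4k+1}{s}-x\Big)\right].$$
For inputs with i.i.d. logconcave coordinates, they proved that batches of size about $s^2n$ force $2^{\Omega(n)}$ queries.

Their experiments suggest something more precise. They trained on Gaussian inputs, Laplace inputs, and uniform inputs from an $\ell_1$ ball, and reported that learning becomes hard near $s\sqrt n=5$. This leads to the following question.

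> Does the problem have a sharp threshold in $s\sqrt n$, and is the threshold the same for every logconcave distribution?

There is reason to doubt it. Hardness comes from the decay of the characteristic function of the input. That decay is $e^{-|w|^2/2}$ for the Gaussian, but only $1/|w|$ along an axis of the cube.

We show that the answer is yes in the statistical query model. Moreover, the exponent of the number of queries below the threshold is also the same for all isotropic logconcave distributions, and we compute it.

### 1.1 Statistical query algorithms

Throughout, $X\sim\mu$ is a logconcave random vector in $\mathbb R^n$ that is *isotropic*, meaning that it has mean zero and identity covariance. The set $S$ is uniformly random.

We use the statistical query (SQ) model [18] with the oracle of [14]. A query is a function $q(x,y)\in[0,1]$. Writing $p=\mathbb E\,q(X,f_S(X))$, the oracle $\mathrm{VSTAT}(t)$ may return any $v$ with
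$$|v-p|\le\max\Big\{\frac1t,\sqrt{\frac{p(1-p)}t}\Big\}.$$
We call $t$ the *batch size*. An algorithm must succeed against every valid oracle.

As in [24], queries are *$\lambda$-Lipschitz*, meaning $\lambda$-Lipschitz in $y$ for each fixed $x$. Some restriction of this kind is necessary, since unrestricted queries can read the target off an exact real label [26].

### 1.2 Main result

The waves have angular frequency $\omega=\pi s/2$. Put
$$L=\frac{\omega\sqrt n}{2}=\frac\pi4\,s\sqrt n .$$
The parameters $s,t,\lambda,m$ depend on $n$, and we always assume
$$L\ge1,\qquad t\to\infty,\qquad \lambda\ge12,\qquad m\ge s\sqrt n\,\ln(\lambda t).$$
The last condition matches the network size in [24]. All asymptotic notation is uniform over $\mu$.

Let $H_2$ be the binary entropy in nats. For $0\le\beta\le1$ define
$$\mathcal R(\beta)=\ln2-H_2\Big(\frac{1-\sqrt{1-\beta}}2\Big)=\sum_{k\ge1}\frac{(1-\beta)^k}{2k(2k-1)},$$
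and let $\mathcal R(\beta)=0$ for $\beta>1$. On $[0,1]$ this function is convex and decreases strictly from $\ln2$ to $0$. It is Shannon's rate–distortion function [23] for a uniform $\pm1$ source under squared error.

**Theorem 1.1.** *Suppose that $\ln(\lambda t)=o(n)$ and $(\ln t)/L^2\to\beta\in[0,\infty)$. Fix $\varepsilon>0$. The following hold for large $n$ and every isotropic logconcave $\mu$.*

*(a) Let $\varepsilon<\mathcal R(\beta)$. Consider a randomized algorithm, which may depend on $\mu$, making at most $e^{(\mathcal R(\beta)-\varepsilon)n}$ $\lambda$-Lipschitz queries to $\mathrm{VSTAT}(t)$. For some valid oracle, its output $h$ satisfies $\mathbb E(h-f_S)^2\le\operatorname{Var}f_S-1/t$ with probability at most $e^{-\varepsilon n/2}$.*

*(b) There is an algorithm, not depending on $\mu$, that makes at most $e^{(\mathcal R(\beta)+\varepsilon)n}$ such queries and outputs $h$ with $\mathbb E(h-f_S)^2\le3/\sqrt t$ with probability $1-o(1)$.*

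The batch size of [24] corresponds to $\beta=0$, where the answer is $2^{n-o(n)}$ queries. This remains the answer as long as $\ln t=o(s^2n)$ and $\ln t=o(n)$. At $\beta=1/2$ the answer is about $2^{0.399n}$, and the exponent vanishes exactly at $\beta=1$. Just beyond that point there is a fast algorithm.

**Theorem 1.2.** *Suppose that $L\le n^{1/9}$ and $t\ge n^3e^{L^2}$. There is an algorithm that makes $O(n^2)$ nonadaptive $\lambda$-Lipschitz queries to $\mathrm{VSTAT}(t)$ and solves one $n\times n$ linear system, with the following guarantee. For every isotropic logconcave $\mu$, it outputs $h$ with $\mathbb E(h-f_S)^2=o(1)$ with probability $1-o(1)$.*

Thus, for $\sqrt{\ln n}\ll L\le n^{1/9}$, the number of queries falls from $e^{\Omega(n)}$ to $O(n^2)$ as $\ln t$ passes from $(1-\varepsilon)L^2$ to $(1+\varepsilon)L^2$. Also, polynomially many queries with polynomial batch size suffice if and only if $s\sqrt n=O(\sqrt{\ln n})$.

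**Remark.** Both sides of Theorem 1.1 concern a random $S$. The lower bound therefore holds for the worst $S$ too, but we do not claim this for the algorithms. We also do not treat batch sizes $e^{\Theta(n)}$.

### 1.3 Related work

Independently of [24], Shamir [22] showed that gradients carry exponentially little information about periodic ridge functions. He assumes a Fourier concentration property of the density, which Gaussians satisfy.

The closest two-sided result we know is due to Bruna, Regev, Song and Tang [9], for the Gaussian problem of continuous LWE. They give an SQ lower bound and a moment algorithm, both exponential in the squared frequency, with exponents that agree up to a constant factor. Theorem 1.1 identifies the constant for waves and gives the query exponent below the threshold. To our knowledge this tradeoff is new even for Gaussian inputs.

Further SQ bounds for shallow networks and single-index models under Gaussian or spherical inputs appear in [11, 12, 16, 26]. Barzilai and Shamir [4] show directly that stochastic gradient descent fails on periodic targets. Outside the SQ model, lattice reduction learns a cosine neuron from Gaussian examples with exponentially accurate labels [25].

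Our spectrum theorem resembles Chang's lemma [10], in that it constrains a set of large Fourier coefficients. It is also related to the central limit theorem for convex sets [19, 20]. The latter compares typical marginals to a Gaussian with polynomially small additive error, whereas we need to control coefficients as small as $e^{-o(n)}$.

We use the recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture [6]; see also [2]. For product distributions, the setting of [24], the classical bound of [8] can replace it.

### 1.4 Proof ideas

Up to a negligible error, $f_S(x)$ is a periodic function of $\langle w_S,x\rangle$, where $w_S=\omega\mathbf 1_S$. A query therefore sees $S$ through Fourier coefficients at $w_S$ and its multiples.

Under the Gaussian, the function $e^{-\mathrm i\langle z,x\rangle}$ has coefficient $e^{-|w-z|^2/2}$ at $w$. This exceeds the oracle error $t^{-1/2}$ on a ball of radius $\sqrt{\ln t}$. The vectors $w_S$ are the vertices of a cube of circumradius $L$, and covering them by such balls takes about $e^{\mathcal R(\beta)n}$ balls.

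For the lower bound, we show that no query does appreciably better than one such ball, under any logconcave distribution. There are three steps.

1. Raising the coefficients to a power replaces $X$ by a normalized sum of copies, which has nearly Gaussian entropy.
2. An entropy argument transfers rare events from this sum to a shifted Gaussian.
3. The sharp Hausdorff–Young inequality handles the Gaussian without losing a constant factor.

For the upper bound, we guess a noisy copy of $S$ from a random codebook, as in Shannon's theorem. We then query the phase of the expected wave given that guess. Jensen's inequality bounds the response from below using only the one-dimensional marginals of $\mu$. The spectrum theorem is used a second time, to show that there are few false responses.

## 2 The large spectrum under a logconcave distribution

For complex-valued $g\in L^2(\mu)$, write $\hat g(w)=\mathbb E[g(X)e^{\mathrm i\langle w,X\rangle}]$. For a random vector $W$ with law $\nu$, write $\operatorname{Var}\nu=\operatorname{Var}W=\mathbb E|W-\mathbb EW|^2$. Let $D$ denote relative entropy and $H$ Shannon entropy.

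**Definition.** The *large spectrum* of $g$ at radius $\rho$ is
$$\operatorname{Spec}_\rho(g)=\{w\in\mathbb R^n:|\hat g(w)|\ge e^{-\rho^2/2}\}.$$

**Theorem 2.1.** *For every $\varepsilon\in(0,1]$ there is $\delta>0$ with the following property. Let $\mu$ be isotropic and logconcave on $\mathbb R^n$, let $\|g\|_2\le1$, and let $1\le\rho^2\le\delta n$. Then for every finitely supported distribution $\nu$ on $\operatorname{Spec}_\rho(g)$ there is a distribution $\nu'$ with*
$$D(\nu'\|\nu)\le\varepsilon n\qquad\text{and}\qquad\operatorname{Var}\nu'\le(1+\varepsilon)\rho^2.$$

Informally, the large spectrum behaves like a union of $e^{o(n)}$ balls of radius $(1+o(1))\rho$. The radius is optimal: for the Gaussian and $g=1$, the spectrum is the ball of radius $\rho$. A single ball does not suffice: for the cube and $g=1$, the spectrum reaches distance about $e^{\rho^2/2}$ along every axis.

The proof is in Section 6. Since $\delta$ depends only on $\varepsilon$, we may take $\varepsilon=o(1)$ whenever $\rho^2=o(n)$, uniformly in $g$, $\nu$ and $\mu$.

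## 3 Query complexity of wave functions

Three lemmas connect Theorem 2.1 to the learning problem. The first contains everything we need to know about sigmoids.

**Lemma 3.1.** *There are a $2\pi$-periodic $1$-Lipschitz function $\Phi:\mathbb R\to[0,1]$ and a $23$-Lipschitz function $\Gamma:\mathbb R\to[-1,1]$ with $\Gamma(\Phi(\theta))=\cos\theta$, such that the following holds. For large $n$ and all $S$, we have $0\le f_S\le1$ and*
$$\mathbb E\,\big|f_S(X)-\Phi(\langle w_S,X\rangle)\big|\le\frac1{8\lambda t}.$$

For real $g$ with $|g|\le1$, the query $\frac12(1+g(x)\Gamma(y))$ is $12$-Lipschitz. Hence
$$\text{one query estimates }\ \mathbb E[g(X)\cos\langle w_S,X\rangle]\ \text{ to within }3/\sqrt t.\tag{3.1}$$

**Lemma 3.2.** *If a random vector $u\in\{0,1\}^N$ has $\operatorname{Var}u\le bN/4$, then $H(u)\le N(\ln2-\mathcal R(b))$.*

Let $J=\lceil128\lambda^2t^2\rceil$. Say that $g\in L^2(\mu)$ *detects* $S$ if
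$$|\hat g(jw_S)|>\frac{\|g\|_2}{16j^2\sqrt t}\quad\text{for some integer }1\le j\le J.$$

**Lemma 3.3.** *Under the hypotheses of Theorem 1.1, every $g$ detects at most a fraction $e^{-\mathcal R(\beta)n+o(n)}$ of the sets $S$.*

*Sketch of proof of Theorem 1.1.* For (a), the oracle answers as though the phase of the wave were uniform and independent of the input. This answer is valid unless one of $J=e^{o(n)}$ functions derived from the query detects $S$. Lemma 3.3 bounds the probability of that event.

For (b), split the coordinates into $K$ blocks. For each block, try all assignments to its bits, together with all codebook guesses for the other bits. Only about $e^{2n/K^2}$ assignments per block produce a response, so their combinations can be tested directly. Section 5 gives the details. ∎

### 3.1 Different activation functions

The proofs use the network only through Lemma 3.1. For ReLU units, take the triangle wave $\Phi(\theta)=\operatorname{dist}(\theta,2\pi\mathbb Z)/\pi$ and $\Gamma(y)=\cos\pi y$. Cut off at two of its zeros, this wave is a one-hidden-layer ReLU network. By the tail bound (5.1) below, $O(L\ln(\lambda t))$ units give the required accuracy. So both theorems hold for these networks, again with $L=\omega\sqrt n/2$.

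The lower bound does not use $\Gamma$. It applies to every $1$-Lipschitz $2\pi$-periodic profile with values in $[0,1]$.

## 4 Comparison with the experiments

The experiments in [24] use $50{,}000$ training points and place the transition at roughly $s\sqrt n=5$. For isotropic inputs and $t=50{,}000$, our formula gives $(4/\pi)\sqrt{\ln t}\approx4.2$. The agreement is only suggestive. Our theorems are asymptotic and concern the best SQ algorithm, while those experiments run gradient descent in dimension at most $200$. We ran no new experiments.

## 5 Complete proofs of Theorems 1.1 and 1.2

Linear images and independent sums of logconcave vectors are logconcave. A logconcave real variable $Z$ with $\mathbb EZ^2\le1$ satisfies
$$\Pr(|Z|>r)\le e^{1-r},\tag{5.1}$$
and if $\operatorname{Var}Z=1$ its density is at most $1$ [21].

### 5.1 The lemmas of Section 3

*Proof of Lemma 3.1.* Let $\psi(u)=\sigma_1(u+1)-\sigma_1(u-1)$. Then $\phi_m(x)=\sum_{|k|\le m}\psi(sx-4k)$ and $0\le\psi(u)\le e^{1-|u|}$.

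The function $\psi$ is the convolution of $\mathbf 1_{[-1,1]}$ with the logistic density, so its Fourier transform is $2\pi\sin\xi/\sinh\pi\xi$. Poisson summation gives $\sum_{k\in\mathbb Z}\psi(u-4k)=\Phi(\pi u/2)$, where
$$\Phi(\theta)=\frac12+\sum_{j\ge1}c_j\cos j\theta,\qquad c_j=\frac{\pi\sin(\pi j/2)}{\sinh(\pi^2j/2)}.$$
Here $c_1=0.0451\ldots$ and $\sum_{j\ge2}j^2|c_j|<10^{-4}$. So $\Phi$ is $1$-Lipschitz, and $0\le\phi_m(x)\le\Phi(\omega x)\le1$.

Write $\Phi(\theta)=F(\cos\theta)$ with $F=\frac12+\sum_jc_jT_j$, where $T_j$ is the Chebyshev polynomial. Since $|T_j'|\le j^2$ on $[-1,1]$, we have $F'>1/23$ there. Let $\Gamma$ be $F^{-1}$, extended by constants.

Finally, let $u=s\sum_{i\in S}X_i$. By (5.1) and the assumption on $m$, we have $\Pr(|u|>2m)\le e(\lambda t)^{-2}$. When $|u|\le2m$,
$$\sum_{|k|>m}\psi(u-4k)\le e^{-2m}\le(\lambda t)^{-2}.$$
The expected error is thus at most $4(\lambda t)^{-2}$, which is at most $1/(8\lambda t)$ for large $n$. ∎

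*Proof of Lemma 3.2.* A bit $u_i$ has entropy $\ln2-\mathcal R(4\operatorname{Var}u_i)$. Use $H(u)\le\sum_iH(u_i)$ and the fact that $\mathcal R$ is convex and nonincreasing. ∎

*Proof of Lemma 3.3.* Normalize $\|g\|_2=1$ and fix $j\le J$. Let $\mathcal A$ be the family of sets detected through this $j$, and suppose it is nonempty. For $S\in\mathcal A$ we have $jw_S\in\operatorname{Spec}_\rho(g)$, where
$$\rho^2=\ln t+4\ln j+2\ln16=o(n),\qquad \rho^2/j^2\le\ln t+7.$$

Apply Theorem 2.1 to the uniform distribution on these vectors. We obtain a random set $S'\in\mathcal A$ with $H(S')\ge\ln|\mathcal A|-o(n)$ and
$$\operatorname{Var}\mathbf 1_{S'}\le(1+o(1))\frac{\rho^2}{j^2\omega^2}\le(\beta+o(1))\frac n4.$$
By Lemma 3.2 and the continuity of $\mathcal R$, we get $|\mathcal A|\le2^ne^{-\mathcal R(\beta)n+o(n)}$, uniformly in $j$. Sum over the $J=e^{o(n)}$ values of $j$. ∎

### 5.2 The lower bound

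*Proof of Theorem 1.1(a).* We use the standard argument of answering from a reference distribution [7, 14].

*The reference answer.* Let $q$ be a query. For each $x$, expand the $\lambda$-Lipschitz periodic function
$$q(x,\Phi(\theta))=\sum_{j\in\mathbb Z}q_j(x)e^{\mathrm ij\theta}.$$
Parseval's identity gives $\sum_jj^2|q_j(x)|^2\le\lambda^2$. By Cauchy–Schwarz,
$$\sum_{|j|>J}|q_j(x)|\le\lambda\sqrt{2/J}\le\frac1{8t}.\tag{5.2}$$
The reference answer is $v=\mathbb E\,q_0(X)$, which does not depend on $S$. Since $q$ and $1-q$ are nonnegative, $|q_j|\le\min\{q_0,1-q_0\}$ for $j\ne0$. Hence
$$\|q_j\|_2^2\le\mathbb E[q_0(1-q_0)]\le v(1-v).$$

*Validity.* Suppose that none of $q_1,\dots,q_J$ detects $S$. Let $p$ be the true expectation and $\Delta=|p-v|$. We have $q_{-j}=\overline{q_j}$ and $2\sum_{j\ge1}1/(16j^2)<1/4$. So Lemma 3.1 and (5.2) give
$$\Delta\le\frac1{4t}+\frac14\sqrt{\frac{v(1-v)}t}.$$
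Now $v(1-v)\le p(1-p)+\Delta$ and $\sqrt{\Delta/t}\le(\Delta+1/t)/2$. Therefore
$$\frac78\Delta\le\frac3{8t}+\frac14\sqrt{\frac{p(1-p)}t},$$
and $v$ is a valid answer. Our oracle returns $v$ whenever it is valid, and $p$ otherwise.

*The output.* Fix the coins of the algorithm and give it reference answers throughout. This determines at most $Q=e^{(\mathcal R(\beta)-\varepsilon)n}$ queries and an output $h$, none of which depends on $S$. If $h$ is constant or not in $L^2(\mu)$, it fails for every $S$.

Otherwise let $g=(h-\mathbb Eh)/\sqrt{\operatorname{Var}h}$, and suppose that $g$ does not detect $S$. Expand $\Phi$ in its Fourier series, whose tail also obeys (5.2). Since $\mathbb Eg=0$, Lemma 3.1 gives
$$|\mathbb E\,gf_S|\le\frac1{4\sqrt t}+\frac1{8t}+\frac1{\sqrt{8\lambda t}}<\frac1{\sqrt t}.$$
Consequently
$$\mathbb E(h-f_S)^2\ge\operatorname{Var}f_S-(\mathbb E\,gf_S)^2>\operatorname{Var}f_S-1/t.$$

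So the actual run fails unless one of at most $QJ+1$ fixed functions detects $S$. By Lemma 3.3, this has probability at most $e^{-\varepsilon n+o(n)}$. Average over the coins. ∎

### 5.3 The matching algorithm

It suffices to produce a short list of candidates that contains $S$. For each candidate $S'$, query $\min\{1,|y-\Phi(\langle w_{S'},x\rangle)|\}$. Output $\Phi(\langle w_{S'},\cdot\rangle)$ for the candidate with the smallest answer. By Lemma 3.1 its $L^1$ error is at most $3/\sqrt t$, and hence so is its squared error.

If $\beta=0$, list all $2^n$ sets. From now on assume $\beta>0$. Then $\omega\to0$ and $\omega^2n\to\infty$.

Fix $0<b<\min\{\beta,1\}$ and an integer $K\ge3$. Split the coordinates into $K$ blocks of size $n/K+O(1)$. Consider one block $B$, with complement $\bar B$ of size $N$. Write $\mathbf 1_S=(u,z)$ with $u\in\{0,1\}^{\bar B}$ and $z\in\{0,1\}^B$. For integer vectors $u,k$ on $\bar B,B$, abbreviate $\hat g[u,k]=\hat g(\omega(u,k))$.

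**Lemma 5.1.** *There are a number $\tau=\exp(-(b+o(1))\omega^2N/8)$ and a random set $\mathcal G$ of functions of modulus one, both chosen independently of $\mu$ and $S$, with the following properties. The set $\mathcal G$ is closed under conjugation, and $|\mathcal G|\le e^{\mathcal R(b)N+o(n)}$. With probability $1-o(1)$, some $g\in\mathcal G$ has $|\hat g[u,0]|\ge\tau$.*

*Proof.* Let $\alpha<1/2$ satisfy $4\alpha(1-\alpha)=b$. For $v\in\{0,1\}^{\bar B}$, let $u'\sim v$ mean that $u'$ is obtained by flipping each bit of $v$ independently with probability $\alpha$. Define
$$\chi_v(x)=\mathbb E_{u'\sim v}\,e^{\mathrm i\omega\langle u',x_{\bar B}\rangle},\qquad g_v=\overline{\chi_v}/|\chi_v|.$$
This is well defined, because
$$|\chi_v(x)|^2=\prod_{i\in\bar B}\big(1-b\sin^2(\omega x_i/2)\big)>0.$$

For $0\le r\le b$ we have $\ln(1-r)\ge-r-r^2/(1-b)$. Also $\mathbb EX_i^2=1$, and $\mathbb EX_i^4=O(1)$ by (5.1). Jensen's inequality therefore gives
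$$\mathbb E_{u'\sim v}\,\hat g_v[u',0]=\mathbb E|\chi_v(X)|\ge e^{\mathbb E\ln|\chi_v(X)|}\ge\exp\Big(-\frac{b\omega^2N}8-C_b\,\omega^4N\Big),$$
where $C_b$ depends only on $b$. Define $2\tau$ to be the right side. Then $\tau\to0$ and $\tau=e^{-o(n)}$.

Say that $v$ *matches* $u'$ if $|\hat g_v[u',0]|\ge\tau$. Since $|\hat g_v|\le1$, each $v$ matches $u'\sim v$ with probability at least $\tau$. Call $u'$ *good* if $v\sim u'$ matches it with probability at least $\tau/2$. Flipping is symmetric, so at least a $\tau/2$ fraction of all $u'$ are good.

Let $d=\lceil\sqrt{(N/2)\ln(4/\tau)}\rceil$. Then $d=o(n)$ and $e^{-2d^2/N}\le\tau/4$. Fix a good $u'$. By Hoeffding's inequality, the matching $v$ at Hamming distance at least $\alpha N-d$ from $u'$ have total probability at least $\tau/4$ under $v\sim u'$. Each of them has probability at most $e^{-NH_2(\alpha)}((1-\alpha)/\alpha)^d$. So the fraction of all $v$ that match $u'$ is at least
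$$\kappa=\frac\tau4\Big(\frac\alpha{1-\alpha}\Big)^de^{-\mathcal R(b)N}=e^{-\mathcal R(b)N-o(n)}.$$

Draw $\lceil n/\kappa\rceil$ independent uniform vectors $v$. Let $\mathcal G$ consist of the functions
$$g_v(x)\,e^{\mathrm i\omega\langle a,x_{\bar B}\rangle},\qquad a\in\{0,\pm1\}^{\bar B},\quad\|a\|_1\le2d,$$
for these $v$, together with their conjugates. There are $e^{o(n)}$ choices of $a$, so $\mathcal G$ has the stated size.

We finish with the blowing-up argument of [1]. Apply the bounded differences inequality to the Hamming distance from $u$ to the good set. This distance is zero with probability at least $\tau/2$, so its mean is less than $d$. Hence it is at most $2d$ with probability at least $1-\tau/4$.

Let $u'$ be a nearest good point. Some drawn $v$ matches it with probability at least $1-e^{-n}$. Taking $a=u'-u$ gives $g\in\mathcal G$ with $\hat g[u,0]=\hat g_v[u',0]$. ∎

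The next lemma bounds the number of false responses. Define
$$\Lambda_g(u)=\{k\in\{-2,\dots,2\}^B:|\hat g[u,k]|\ge\tau/8\},\qquad\Lambda(u)=\bigcup_{g\in\mathcal G}\Lambda_g(u).$$

**Lemma 5.2.** *With probability $1-o(1)$, we have $|\Lambda(u)|\le e^{2n/K^2}$.*

*Proof.* Condition on $\mathcal G$. Fix $g\in\mathcal G$ and $\theta\in\{0,1/K^2\}$, and let
$$\mathcal A_\theta=\{u:|\Lambda_g(u)|\ge e^{\theta n}\}.$$
Suppose this set is nonempty. Choose $u$ uniformly in it, and then $k$ uniformly in $\Lambda_g(u)$. Apply Theorem 2.1 to the law of $\omega(u,k)$, with
$$\rho^2=2\ln(8/\tau)=(b+o(1))\omega^2N/4.$$
We obtain a random pair $(u',k')$ with
$$\operatorname{Var}u'+\operatorname{Var}k'\le(b+o(1))N/4.\tag{5.3}$$
By the chain rule, its relative entropy to the original pair is
$$\big(\ln|\mathcal A_\theta|-H(u')\big)+\big(\mathbb E\ln|\Lambda_g(u')|-H(k'\mid u')\big)=o(n).$$
Both terms are nonnegative. Hence $H(u')\ge\ln|\mathcal A_\theta|-o(n)$ and $H(k')\ge\theta n-o(n)$.

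*The case $\theta=0$.* Lemma 3.2 and (5.3) give $|\mathcal A_0|\le2^Ne^{-\mathcal R(b)N+o(n)}$. So, for uniform $u$, the expected number of $g\in\mathcal G$ with $\Lambda_g(u)\ne\emptyset$ is at most $e^{o(n)}$. With probability $1-o(1)$, that number is at most $e^{n/K^2}$.

*The case $\theta=1/K^2$.* Each coordinate of $k'$ has entropy at most $\ln5$. So for large $n$, at least $\theta n/4$ coordinates have entropy at least $\theta/2$. By compactness, each of these has variance at least some constant $V=V(\theta)>0$. Then (5.3) gives
$$\operatorname{Var}u'\le(b'+o(1))N/4,\qquad b'=\max\{0,b-\theta V\}<b.$$
By Lemma 3.2, $|\mathcal A_\theta|\le2^Ne^{-\mathcal R(b')N+o(n)}$. Since $\mathcal R(b')>\mathcal R(b)$, we may take a union bound over $\mathcal G$. With probability $1-o(1)$, every $\Lambda_g(u)$ has size less than $e^{n/K^2}$.

Multiplying the bounds from the two cases proves the lemma. ∎

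*Proof of Theorem 1.1(b).* For each $g\in\mathcal G$ and $z'\in\{0,1\}^B$, use (3.1) twice to estimate
$$\mathbb E\big[2\cos\langle w_S,X\rangle\,g(X)e^{-\mathrm i\omega\langle z',X_B\rangle}\big]=\hat g[u,z-z']+\overline{\widehat{\bar g}[u,z+z']}.$$
The error is at most $9/\sqrt t$. Since $b<\beta$, this is at most $\tau/4$ for large $n$. *Accept* $z'$ if, for some $g$, the estimate has modulus at least $\tau/2$.

If $z'$ is accepted, one of the two terms has modulus at least $\tau/8$. So $z-z'$ or $z+z'$ lies in $\Lambda(u)$. On the event of Lemma 5.2, at most $2e^{2n/K^2}$ assignments are accepted. The algorithm aborts if there are more.

Next we check that the true $z$ is accepted. It is independent of $(u,\mathcal G)$, so
$$\Pr(2z\in\Lambda(u))\le o(1)+e^{2n/K^2}2^{-|B|}=o(1),$$
using $K\ge3$. Suppose that $2z\notin\Lambda(u)$, and take $z'=z$ with the function $g$ from Lemma 5.1. The estimate then has modulus at least $\tau-\tau/8-\tau/4>\tau/2$.

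Do this for all $K$ blocks, and list every combination of accepted assignments. The list has size at most $2^Ke^{2n/K}$ and contains $S$ with probability $1-o(1)$. Including the final tests, the number of queries is at most $\exp(\mathcal R(b)n+2n/K+o(n))$. Choose $b$ close to $\min\{\beta,1\}$ and $K$ large. ∎

### 5.4 Least squares above the threshold

*Proof of Theorem 1.2.* Let $a=\omega/2=L/\sqrt n$, and let $\xi=2\cdot\mathbf 1_S-\mathbf 1$, a uniform sign vector. Then $\langle w_S,x\rangle=\theta(x)+a\langle\xi,x\rangle$, where $\theta(x)=a\sum_ix_i$. Define
$$\Omega=\{x:|x|^2\le n+n^{2/3},\ \|x\|_\infty\le3\ln n\}.$$
The KLS theorem (Fact 6.1 below) gives $\operatorname{Var}|X|^2=O(n)$. With (5.1), this shows $\mu(\Omega)=1-o(1)$.

On $\Omega$, put $c(x)=\prod_i\cos(ax_i)$ and $v_i(x)=\tan(ax_i)/a$. Since $L\le n^{1/9}$, Taylor expansion gives, for large $n$,
$$c(x)\ge\tfrac12e^{-L^2/2},\qquad|v(x)-x|=O(L^2n^{-1/2}\ln^3n)=o(1).$$

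*The linear system.* We have $e^{\mathrm ia\langle\xi,x\rangle}=c(x)\prod_i(1+\mathrm ia\xi_iv_i)$. Therefore
$$\frac{\cos\langle w_S,x\rangle}{c(x)}=\cos\theta-a\langle\xi,v\rangle\sin\theta+\operatorname{Re}(e^{\mathrm i\theta}r_\xi),\qquad r_\xi=\sum_{|I|\ge2}\ \prod_{i\in I}\mathrm ia\xi_iv_i.$$
Define
$$M=\mathbb E[\mathbf 1_\Omega\sin^2\theta\;vv^{\mathsf T}],\qquad
\zeta=\mathbb E\Big[\mathbf 1_\Omega\Big(\cos\theta-\frac{\cos\langle w_S,X\rangle}{c}\Big)\sin\theta\;v\Big].$$
Then $\zeta=M(a\xi)-\operatorname{Re}E_\xi$, where $E_\xi=\mathbb E[\mathbf 1_\Omega e^{\mathrm i\theta}r_\xi\sin\theta\;v]$.

*The matrix is well conditioned.* The variable $\theta(X)$ is logconcave with variance $L^2\ge1$, so its density is unimodal and at most $1$. Its reduction modulo $\pi$ then has density at most $1+1/\pi<2$. So $\theta(X)$ lies within $1/16$ of $\pi\mathbb Z$ with probability at most $1/4$.

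For a unit vector $e$, we also have $\Pr(|\langle e,X\rangle|\le1/8)\le1/4$. Thus $\mathbf 1_\Omega\sin^2\theta\,\langle e,v\rangle^2$ exceeds a positive constant with probability at least $1/2-o(1)$. It follows that $\|M^{-1}\|=O(1)$.

*The remainder is small.* Let $X'$ be an independent copy of $X$. Put $v'=v(X')$ and $T=a^2\langle v,v'\rangle$. The monomials in $\xi$ are orthonormal, so
$$\mathbb E_\xi|E_\xi|^2\le\mathbb E\Big[\mathbf 1_{X,X'\in\Omega}\,|\langle v,v'\rangle|\,\Big|\prod_i(1+a^2v_iv_i')-1-T\Big|\Big].$$
The product equals $e^{T+O(U)}$, where $U=L^4n^{-1}\ln^4n=o(1)$. So the last factor is $O((T^2+U)e^{|T|})$.

Let $Z=\langle X,X'\rangle/(2\sqrt n)$. On $\Omega\times\Omega$ we have $|\langle v,v'\rangle|\le\sqrt n(1+2|Z|)$, and hence $|T|\le L^2n^{-1/2}(1+2|Z|)$. Given $X'\in\Omega$, the variable $Z$ satisfies (5.1). Since $L^2n^{-1/2}\to0$, we conclude that
$$\mathbb E_\xi|E_\xi|^2=O(L^4n^{-1/2}\ln^4n)=o(1).$$
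So $|M^{-1}\zeta-a\xi|=o(1)$ with probability $1-o(1)$.

*The queries.* The entries of $M$ do not involve labels, and can be estimated to within $O(t^{-1/2}\ln^2n)$. By (3.1), the entries of $\zeta$ can be estimated to within $O(t^{-1/2}e^{L^2/2}\ln n)$. Since $t\ge n^3e^{L^2}$, the estimates satisfy $\|\tilde M-M\|=o(1/L)$ and $|\tilde\zeta-\zeta|=o(1)$.

Put $\tilde w=a\mathbf 1+\tilde M^{-1}\tilde\zeta$. As $|a\xi|=L$, we get $|\tilde w-w_S|=o(1)$. Output $h(x)=\Phi(\langle\tilde w,x\rangle)$. Isotropy and Lemma 3.1 give $\mathbb E(h-f_S)^2=o(1)$. ∎

## 6 The large spectrum via entropy

It remains to prove Theorem 2.1. Let $G$ be a standard Gaussian vector, independent of everything else, and let $\mathsf h$ denote differential entropy. For isotropic $Y$, write $D(Y)=\mathsf h(G)-\mathsf h(Y)$. We use the following known results.

**Fact 6.1** (KLS theorem [6, Theorem 1.1]). There is a universal constant $C_0$ such that $\operatorname{Var}f(Y)\le C_0\,\mathbb E|\nabla f(Y)|^2$ for every isotropic logconcave $Y$ and every locally Lipschitz, square-integrable $f$.

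**Fact 6.2** (Ball and Nguyen [3, Theorems 1 and 6, and (5.2)]). Let $Y$ be isotropic and logconcave, satisfying the above inequality with constant $C_0$. Let $Y'$ be an independent copy. Then
$$D\Big(\frac{Y+Y'}{\sqrt2}\Big)\le\Big(1-\frac1{8C_0}\Big)D(Y),\qquad\mathsf h(Y)\ge-16C_0n.$$

**Fact 6.3** (Fradelizi, Madiman and Wang [15, Theorem 4.1]). If $Y$ has a logconcave density $f$ on $\mathbb R^n$ and $|a|\le1/2$, then $\mathbb E\,e^{a(-\ln f(Y)-\mathsf h(Y))}\le e^{a^2n}$.

**Fact 6.4** (Guo, Shamai and Verdú [17]). Let $U$ have finite variance, and let $\operatorname{mmse}(\gamma)=\mathbb E|U-\mathbb E[U\mid\sqrt\gamma U+G]|^2$. This function is nonincreasing, and the mutual information satisfies $I(U;\sqrt\gamma U+G)=\frac12\int_0^\gamma\operatorname{mmse}$.

**Fact 6.5** (Beckner [5]). Let $p\ge2$ and $r=p/(p-1)$, and let $\mathcal F$ be the Fourier transform on $\mathbb R^n$. Among complex functions $f$, the ratio of Lebesgue norms $\|\mathcal Ff\|_p/\|f\|_r$ is maximized by Gaussian densities.

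### 6.1 From logconcave events to Gaussian events

**Lemma 6.6.** *Let $Y$ be isotropic and logconcave, and let $\Pr(Y\in E)\ge e^{-\eta n}$ with $0<\eta\le1$. Then for some $z\in\mathbb R^n$,*
$$\Pr(z+G\in E)\ge\exp\big(-D(Y)-11\eta^{1/4}n\big).$$

*Proof.* Let $V$ be a random vector in $\mathbb R^n$, defined jointly with $Y$, that has a logconcave density $f_V$. Apply Fact 6.3 with $a=\pm\sqrt\eta/2$, and Jensen's inequality conditionally on $Y\in E$. This gives
$$\big|\mathbb E[-\ln f_V(V)\mid Y\in E]-\mathsf h(V)\big|\le3\sqrt\eta\,n.\tag{6.1}$$

Let $U$ have the law of $Y$ given $Y\in E$. Taking $V=Y$ in (6.1),
$$\mathsf h(U)=\mathbb E[-\ln f_Y(Y)\mid Y\in E]+\ln\Pr(Y\in E)\ge\mathsf h(Y)-4\sqrt\eta\,n.$$

Next let $\gamma=\eta^{1/4}$ and $Z=\sqrt\gamma U+G$. Take $V=\sqrt\gamma Y+G$, whose entropy is at most $\mathsf h(G)+\frac n2\ln(1+\gamma)$. Gibbs' inequality gives $\mathsf h(Z)\le\mathbb E[-\ln f_V(Z)]$. So by (6.1),
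$$I(U;Z)=\mathsf h(Z)-\mathsf h(G)\le\gamma n/2+3\sqrt\eta\,n.$$
Fact 6.4 now gives $\operatorname{mmse}(\gamma)\le2I(U;Z)/\gamma\le n+6\eta^{1/4}n$.

Let $P_Z$ be the law of $U$ given $Z$, and let $N_Z$ be the Gaussian with the same mean and identity covariance. Combining the three estimates,
$$\mathbb E\,D(P_Z\|N_Z)=-\mathsf h(U)+I(U;Z)+\frac n2\ln2\pi+\frac12\operatorname{mmse}(\gamma)\le D(Y)+11\eta^{1/4}n.$$
Since $P_Z(E)=1$ almost surely, $D(P_Z\|N_Z)\ge-\ln N_Z(E)$. Some value of $Z$ therefore gives the required shift. ∎

### 6.2 The Gaussian case

The next lemma finds a distribution of small variance by conditioning on a Gaussian observation, an idea used by Eldan [13]. Identity (6.2) in the proof is an $L^r$ analogue of Fact 6.4.

**Lemma 6.7.** *Let $\nu$ be a finitely supported distribution on $\mathbb R^n$, and let*
$$\Pi(y)=\sum_w\nu(w)c_we^{\mathrm i\langle w,y\rangle},\qquad|c_w|\le1.$$
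*Suppose that $\mathbb E|\Pi(G)|^p\ge e^{-A}$ for some $p\ge2$. Then for every $\epsilon>0$ there is a distribution $\nu'$ with*
$$\frac p2\operatorname{Var}\nu'+\epsilon D(\nu'\|\nu)\le(1+\epsilon)A.$$

*Proof.* Let $r=p/(p-1)$, and let $\varphi_\gamma$ be the density of $G/\sqrt\gamma$. Put $f_\gamma=\nu*\varphi_\gamma$ and
$$\Psi(\gamma)=\ln\frac{\|f_\gamma\|_r}{\|\varphi_\gamma\|_r}.$$
By rescaling, $\Psi(\gamma)\to0$ as $\gamma\to0$.

The function $\sum_w\nu(w)c_w\varphi_p(\cdot-w)$ has modulus at most $f_p$, and its Fourier transform is $\Pi(y)e^{-|y|^2/(2p)}$. Comparing it with $\varphi_p$ in Fact 6.5 gives $\mathbb E|\Pi(G)|^p\le e^{p\Psi(p)}$. Thus $\Psi(p)\ge-A/p$.

We now differentiate $\Psi$. Define the posterior
$$\nu_{\gamma,x}(w)=\nu(w)\varphi_\gamma(x-w)/f_\gamma(x),$$
and let $\mathbb E_\gamma$ average over $x$ with density proportional to $f_\gamma^r$. Write $f=f_\gamma$. Direct differentiation gives
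$$\partial_\gamma f=-\frac{\Delta f}{2\gamma^2},\qquad\Delta\ln f(x)=-n\gamma+\gamma^2\operatorname{Var}\nu_{\gamma,x}.$$
Since $f$ is a finite Gaussian mixture, we may integrate by parts:
$$\int f^{r-1}\Delta f=-(r-1)\int f^{r-2}|\nabla f|^2=\frac1p\int f^r\Delta\ln f.$$
It follows that $\partial_\gamma\ln\|f\|_r=-\mathbb E_\gamma[\Delta\ln f]/(2p\gamma^2)$. Subtracting the same formula for $\varphi_\gamma$ yields
$$\Psi'(\gamma)=-\frac1{2p}\,\mathbb E_\gamma\operatorname{Var}\nu_{\gamma,x}.\tag{6.2}$$

By the mean value theorem, some $\gamma\in(0,p)$ has $\Psi'(\gamma)\ge-A/p^2$. For this $\gamma$,
$$\frac p2\,\mathbb E_\gamma\operatorname{Var}\nu_{\gamma,x}\le A.$$
Also $\Psi(\gamma)\ge\Psi(p)\ge-A/p$, because $\Psi$ is nonincreasing.

Draw $x$ as in $\mathbb E_\gamma$, and then $w\sim\nu_{\gamma,x}$. By Jensen's inequality,
$$\begin{aligned}
\mathbb E_\gamma D(\nu_{\gamma,x}\|\nu)&=\mathbb E\ln\frac{\varphi_\gamma(x-w)}{f(x)}
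\le\frac1{r-1}\ln\mathbb E\Big(\frac{\varphi_\gamma(x-w)}{f(x)}\Big)^{r-1}\\
&=\frac1{r-1}\ln\frac{\|\varphi_\gamma\|_r^r}{\|f\|_r^r}=-p\Psi(\gamma)\le A.
\end{aligned}$$
So the claimed inequality holds on average over $x$ for $\nu'=\nu_{\gamma,x}$, and hence for some $x$. ∎

### 6.3 Proof of Theorem 2.1

*Parameters.* Let $\epsilon=\varepsilon/7$. For a power of two $\ell$, let $Y=(X^{(1)}+\dots+X^{(\ell)})/\sqrt\ell$, where the $X^{(k)}$ are independent copies of $X$. This vector is isotropic and logconcave. By Fact 6.1 and repeated use of Fact 6.2, we can choose $\ell\ge1/\epsilon$, depending only on $\epsilon$, such that
$$D(Y)\le\epsilon^3n/2.$$
Put $\eta=(\ell+1)\rho^2/n$. Choose $\delta$ so small that $\rho^2\le\delta n$ implies $11\eta^{1/4}\le\epsilon^3/2$. In particular, $\eta\le\epsilon^2$.

*Taking powers.* For $w$ in the support of $\nu$, choose $c_w$ of modulus one with $c_w\hat g(w)^\ell=|\hat g(w)|^\ell$. Let
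$$\Pi(y)=\sum_w\nu(w)c_we^{\mathrm i\sqrt\ell\langle w,y\rangle}.$$
By independence,
$$\mathbb E\Big[\Pi(Y)\prod_{k=1}^\ell g(X^{(k)})\Big]=\sum_w\nu(w)|\hat g(w)|^\ell\ge e^{-\ell\rho^2/2}.$$
Cauchy–Schwarz and $\rho\ge1$ give $\mathbb E|\Pi(Y)|^2\ge e^{-\ell\rho^2}\ge2e^{-\eta n}$. Let $E=\{y:|\Pi(y)|^2\ge e^{-\eta n}\}$. Since $|\Pi|\le1$, we have $\Pr(Y\in E)\ge e^{-\eta n}$.

*Passing to the Gaussian.* By Lemma 6.6, some $z$ has $\Pr(z+G\in E)\ge e^{-\epsilon^3n}$. Put $p=2\epsilon^2/\eta\ge2$. Then
$$\mathbb E|\Pi(z+G)|^p\ge e^{-\epsilon^3n}e^{-p\eta n/2}=e^{-A},\qquad A=(1+\epsilon)\epsilon^2n.$$

*Conclusion.* The shift by $z$ changes only the phases $c_w$. So Lemma 6.7 applies to the law of $\sqrt\ell\,w$, where $w\sim\nu$. Scaling back, we obtain $\nu'$ with
$$D(\nu'\|\nu)\le\frac{(1+\epsilon)A}{\epsilon}=(1+\epsilon)^2\epsilon n\le\varepsilon n$$
and
$$\operatorname{Var}\nu'\le\frac{2(1+\epsilon)A}{p\ell}=(1+\epsilon)^2\,\frac{\ell+1}\ell\,\rho^2\le(1+\epsilon)^3\rho^2\le(1+\varepsilon)\rho^2.$$
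This proves the theorem. ∎

## References

1. R. Ahlswede, P. Gács and J. Körner. Bounds on conditional probabilities with applications in multi-user communication. *Z. Wahrsch. Verw. Gebiete* 34, 1976.
2. K. Balasubramanian and S. Kasiviswanathan. A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728, 2026.
3. K. Ball and V. H. Nguyen. Entropy jumps for isotropic log-concave random vectors and spectral gap. *Studia Math.* 213, 2012. Numbering as in arXiv:1206.5098.
4. D. Barzilai and O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.
5. W. Beckner. Inequalities in Fourier analysis. *Ann. of Math.* 102, 1975.
6. P. Bizeul, B. Klartag and J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.
7. A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
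8. S. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27, 1999.
9. J. Bruna, O. Regev, M. J. Song and Y. Tang. Continuous LWE. *STOC*, 2021.
10. M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Math. J.* 113, 2002.
11. A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna. Computational-statistical gaps in Gaussian single-index models. *COLT*, 2024.
12. I. Diakonikolas, D. Kane, V. Kontonis and N. Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. *COLT*, 2020.
13. R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* 176, 2020.
14. V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *STOC*, 2013.
15. M. Fradelizi, M. Madiman and L. Wang. Optimal concentration of information content for log-concave densities. *High Dimensional Probability VII*, 2016. arXiv:1508.04093.
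16. S. Goel, A. Gollakota, Z. Jin, S. Karmalkar and A. Klivans. Superpolynomial lower bounds for learning one-layer neural networks using gradient descent. *ICML*, 2020.
17. D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51, 2005.
18. M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM* 45, 1998.
19. B. Klartag. A central limit theorem for convex sets. *Invent. Math.* 168, 2007.
20. B. Klartag. Revisiting the Bobkov–Chistyakov–Götze theorem on approximately Gaussian marginals. arXiv:2610.16740, 2026.
21. L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 2007.
22. O. Shamir. Distribution-specific hardness of learning neural networks. *JMLR* 19, 2018.
23. C. Shannon. Coding theorems for a discrete source with a fidelity criterion. *IRE Nat. Conv. Rec.*, 1959.
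24. L. Song, S. Vempala, J. Wilmes and B. Xie. On the complexity of learning neural networks. arXiv:1707.04615, 2017.
25. M. J. Song, I. Zadik and J. Bruna. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.
26. S. Vempala and J. Wilmes. Gradient descent for one-hidden-layer neural networks: polynomial convergence and SQ lower bounds. *COLT*, 2019.
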